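# How Many Alternatives Does the Hierarchical Knowledge Gradient Ever Measure?

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical knowledge-gradient (HKG) policy of Mes, Powell and Frazier (2011) is consistent when its estimates of aggregation bias are kept above a fixed positive floor, and it was reported to work well without one. We ask how many different alternatives the policy ever measures. For regular trees of fixed depth and a normal random-effects prior, we prove that without a floor this number is bounded in probability, however many alternatives there are and however large the budget is. With $M$ alternatives, HKG then gains only a constant over a blind guess, while a gain of order $\sqrt{\log M}$ is available. We also determine how large a floor is needed: a nonincreasing schedule $\underline\delta_n$ gives consistency on all problems with distinct means if and only if $n\underline\delta_n^2$ is unbounded. Finally, for arbitrary trees, we give an explicit criterion for a subset of the alternatives to trap the policy. In a binary tree, subsets of size $O(\log M)$ can do so.

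**Keywords:** ranking and selection, knowledge gradient, hierarchical statistics, empirical Bayes, incomplete learning

## 1. Introduction

We consider the search for the largest of $M$ unknown means $\theta_x$ from sequential noisy measurements. The HKG policy of Mes et al. (2011) pools the measurements at several levels of aggregation and weights each level by the inverse of its estimated variance plus squared bias. It then takes the measurement with the largest one-step value of information under these weights.

An alternative that has never been measured supplies no data from which to estimate a bias. At the lowest level that has data, HKG sets the bias equal to a constant $\underline\delta\ge0$, which is also a floor for the bias at higher levels. Mes et al. (2011) prove that every alternative is measured infinitely often when $\underline\delta>0$, and remark that $\underline\delta=0$ also performs well in practice. The floor might therefore be only a device of the proof. Even without it, an unmeasured alternative competes with alternatives whose value of information tends to zero.

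We show that the floor controls how much the policy explores, through three results.

First, we bound the number $K_N$ of distinct alternatives among the first $N$ measurements. On a regular tree of fixed depth, with normally distributed means,

$$\mathbb P(K_N\ge K)\le C\,(1+N\underline\delta^2)\,K^{-\gamma},$$

where $C$ and $\gamma>0$ do not depend on $M$, $N$ or $\underline\delta$. For $\underline\delta=0$ this holds with an infinite budget, and the probability of ever measuring the best alternative tends to zero as $M$ grows.

Second, we let the floor decrease over time and show that $n^{-1/2}$ is the exact threshold for consistency.

Third, we show that whether a subset can trap the policy is decided by a count of alternatives in each partly explored group. This covers the binary trees that Mes et al. (2011) use by default.

Section 2 reviews related work. Section 3 gives the model, and Section 4 derives a condition that every HKG measurement satisfies. Section 5 proves the first two results and Section 6 the third. Section 7 concludes, and the appendices hold the supporting lemmas.

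## 2. Literature

The knowledge-gradient rule goes back to Gupta and Miescke (1996). Its consistency was proved for independent normal beliefs by Frazier et al. (2008), for correlated beliefs by Frazier et al. (2009), and in greater generality by Frazier and Powell (2011) and Bect et al. (2019). These results assume exact Bayesian updating from a fixed prior. For independent beliefs, Ryzhov (2016) found the limiting sampling proportions, and Li and Gao (2022) gave finite-time bounds. Section 6 borrows Ryzhov's method of comparing knowledge-gradient factors through their Gaussian exponents, and his proportions reappear there on a proper subset of the alternatives.

HKG instead uses the plug-in weights of George et al. (2008). Barut and Powell (2014) apply similar weights to kernel estimators and show asymptotic optimality of the resulting, different, policy. Mes et al. (2011, Appendix E) observe in experiments that HKG can become overconfident about unmeasured alternatives, and they suggest the small bias at the lowest measured level as the cause. Our results build on that diagnosis. We know of no earlier theorem on HKG with a zero or vanishing floor.

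The closest negative results concern expected improvement with noise-free observations on a continuum. Locatelli (1997) and Bull (2011) show that estimating prior parameters can destroy convergence, and Yarotsky (2013) gives a counterexample for a fixed prior. Bull's and Yarotsky's functions are specially constructed, and Bull points out that his are atypical under a Gaussian process. The failure proved here occurs on a finite set, for typical draws from a normal prior, with probability tending to one. It is also distinct from the failure of greedy bandit rules (see, e.g., Banihashem et al., 2023), because HKG values a measurement only for its information.

## 3. Model

We first describe the problem and then restate the estimates of Mes et al. (2011) in a notation indexed by groups of alternatives.

### 3.1 Model Specification

There is a set $\mathcal X$ of $M\ge2$ alternatives. At time $n=0,1,\dots$ we choose $x^n$ and observe $\theta_{x^n}$ plus independent normal noise. The noise variance is known and common to all alternatives, and we scale it to one.

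A *hierarchy of depth* $G\ge1$ is a nested sequence of partitions of $\mathcal X$. Level $0$ consists of the singletons and level $G$ of $\mathcal X$ alone. A *cell* is a block together with its level, and its *children* are the cells one level down that it contains. For cells, $D\supseteq A$ means that $D$ is $A$ or an ancestor of $A$. The hierarchy is *$\omega$-ary* if every cell above level zero has $\omega$ children.

When the means are random, they follow the prior

$$\theta_x=\zeta+\sum_{A\ni x}\xi_A. \tag{1}$$

Here $\zeta$ is a constant, and the *effects* $\xi_A$ are independent, with law $\mathcal N(0,\sigma_g^2)$ at level $g$. We assume $\sigma_0>0$. If the other variances vanish, the means are independent. If they are positive, the hierarchy describes true similarity between alternatives. The policy itself starts from the usual noninformative prior.

### 3.2 Inference

We omit the time index when no confusion can arise. Let $m_A$ be the number of measurements taken in cell $A$, and write $m_x=m_{\{x\}}$. A cell or alternative is *open* if its count is positive and *closed* otherwise.

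Each cell has an estimate $\mu_A$ and a precision $\beta_A$, both initially zero. Its measurement precision and step size are

$$\tau_A=\Big(1+\frac1{|A|}\sum_{y\in A}(\mu_{\{y\}}-\mu_A)^2\Big)^{-1},\qquad t_A=\frac{\tau_A}{\beta_A+\tau_A}. \tag{2}$$

Closed alternatives enter this sum with their initial estimate of zero. An observation $Y$ in $A$ replaces $\mu_A$ by $\mu_A+t_A(Y-\mu_A)$ and $\beta_A$ by $\beta_A+\tau_A$. Thus closed cells have $\tau_A=t_A=1$, while open cells have $1\le\beta_A\le m_A$ and $t_A\le1/2$.

The *base* $B(y)$ of an alternative $y$ is the lowest open cell containing it. Fix a deterministic floor schedule $\underline\delta_n\in[0,1]$. For $A\ni y$, set

$$\delta_{yA}=\max\big(|\mu_A-\mu_{B(y)}|,\ \underline\delta_n\big)$$

if $A$ is open and above level zero, and $\delta_{yA}=0$ otherwise. The estimate $\hat\mu_y$ of $\theta_y$ and its precision $P_y$ are given by

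$$p_{yA}=\frac{\beta_A}{1+\beta_A\delta_{yA}^2},\qquad P_y=\sum_{A\ni y}p_{yA},\qquad \hat\mu_y=\frac1{P_y}\sum_{A\ni y}p_{yA}\mu_A. \tag{3}$$

For a constant floor, these are Equations (2), (3) and (6)–(10) of Mes et al. (2011). The base alone gives $P_y\ge1/2$ for $n\ge1$.

For an open cell we also use the decomposition

$$\mu_A=\sum_{j\in A}\pi_{Aj}\theta_j+\varepsilon_A, \tag{4}$$

where $\pi_{Aj}$ is the share of $\beta_A$ contributed by measurements of $j$, and $\varepsilon_A$ is the weighted average of the noise.

After $N$ measurements we implement $\hat x^N\in\arg\max_y\hat\mu_y$. The policy is *consistent* for $\theta$ if, almost surely, $\hat x^N$ maximizes $\theta$ for all large $N$.

## 4. Measurement Decision

In this section and Appendix A, $c$ and $C$ denote positive constants that depend only on $G$ and may change from line to line.

### 4.1 Hierarchical Knowledge Gradient

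For a candidate measurement $x$, let $q_{yA}(x)$ be $p_{yA}$ with $\beta_A$ replaced by $\beta_A+\tau_A\mathbf 1_{\{x\in A\}}$. Let $Q_y(x)=\sum_{A\ni y}q_{yA}(x)$, and define

$$a_y(x)=\sum_{A\ni y}\frac{q_{yA}(x)}{Q_y(x)}\Big(\mu_A+\mathbf 1_{\{x\in A\}}t_A(\hat\mu_x-\mu_A)\Big),\qquad b_y(x)=\sum_{A\ni x,y}\frac{q_{yA}(x)}{Q_y(x)}\,t_A.$$

With $Z$ standard normal and $s_x=\sqrt{1+1/P_x}\in[1,\sqrt3]$, HKG measures a maximizer of

$$\nu_x=\mathbb E\Big[\max_y\big(a_y(x)+s_xb_y(x)Z\big)\Big]-\max_y a_y(x). \tag{5}$$

These are Equations (17)–(20) of Mes et al. (2011), with the factor $s_x$ written separately. The first measurement is arbitrary, and ties may be broken by any rule based on the observed history.

### 4.2 A Necessary Condition

Let $\mu^*=\max_y\hat\mu_y$ and $u_y=\mu^*-\hat\mu_y$. An alternative with $u_y=0$ is a *leader*. For a set $T$ of alternatives, write $P_T=\min_{y\in T}P_y$ and $u_T=\max_{y\in T}u_y$.

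The next result says that a chosen measurement must separate some alternatives near the top, and must do so nearly as well as measuring them directly. It is the only property of (5) used in Section 5. Its constants do not depend on $M$.

**Proposition 1** *Suppose HKG chooses $x$ at a time $n\ge1$. Then there is a set $T$ of two or three alternatives, including a leader, such that $d=\max_{y,z\in T}|b_y(x)-b_z(x)|$ satisfies*

$$d\,P_T\,(1+u_x)\ge c \tag{6}$$

*and, for every pair $T'$ of distinct alternatives,*

$$u_T\le C\,d\,\big(1+u_x+P_{T'}u_{T'}+\sqrt{P_{T'}}\big). \tag{7}$$

**Proof** Drop the argument $x$, and let $z$ maximize $a_z$. Lemma 9 gives $\nu_x>0$, so Lemma 8(b) provides an alternative $y$ with $b_y\ne b_z$. Let $\ell$ be a leader, $T=\{\ell,y,z\}$ and $I=(a_z-a_y)/d$. Since $s_x|b_y-b_z|\le\sqrt3\,d$, that lemma gives

$$\nu_x\le4d\,e^{-I^2/12}. \tag{8}$$

For $w\in\{y,z\}$, Lemma 7(c) gives

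$$dI\ge a_\ell-a_w=(1-b_w)u_w+(b_w-b_\ell)u_x+e_\ell-e_w.$$

By parts (b) and (c) of that lemma,

$$u_T\le C\,(dI+du_x+1/P_T). \tag{9}$$

Put $\eta=dP_T(1+u_x)$. If $\eta\le1$, then (9) gives $P_Tu_T\le C(\eta I+1)$. Because $x$ maximizes (5), Lemma 9 and (8) yield

$$c\,e^{-C\eta^2I^2}\le P_T\nu_x\le4\eta\,e^{-I^2/12}.$$

This is impossible if $C\eta^2\le1/12$ and $4\eta<c$, which proves (6).

Substituting (6) in (9) gives $u_T\le Cd(I+1+u_x)$. Lemma 9 applied to $T'$, with (8) and $d\le1$, gives $I^2\le C(1+P_{T'}+P_{T'}^2u_{T'}^2)$. This proves (7). ■

### 4.3 Remarks

The following intuition is not used in the proofs. Without a floor, a closed alternative inherits the whole precision of its base. If the base contains $k$ open alternatives, that precision is about $k$ times the precision of a typical one of them. Remeasuring an open alternative then appears more informative than trying a new one. Each such measurement also raises the precision of the base, so the comparison need never change.

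The argument breaks down if a single alternative holds almost all the measurements in a cell. Much of the next proof is spent excluding this.

## 5. Convergence Results

We show that exploration is bounded when the floor is small (Theorem 2) and derive the resulting loss (Corollary 3). We then prove a converse (Theorem 4) and obtain the threshold for consistency (Corollary 5).

For $1\le N\le\infty$, let $K_N$ be the number of distinct alternatives among the first $N$ measurements, and let

$$F_N=\sup_{n<N}\,n\underline\delta_n^2.$$

**Theorem 2** *Fix $G$ and the parameters of the prior (1). There are $C<\infty$ and $\gamma>0$ with the following property. For every hierarchy of depth $G$ whose level-one cells each contain at least $\omega$ alternatives, every floor schedule, every $N\le\infty$ and every $K\ge1$,*

$$\mathbb P(K_N\ge K)\le C\,(1+F_N)\,\min(K,\omega)^{-\gamma}.$$

**Proof** Given an integer $K\ge2$ and $\Lambda\ge1$, put $k=\lceil K^{1/G}\rceil-1$. Call a run *$\Lambda$-regular* if the following hold at every time $n\ge1$ at which fewer than $K$ alternatives are open.

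- **(R1)** Open alternatives have $|\theta_j|\le\Lambda$, and open cells have $|\varepsilon_A|\le\Lambda\beta_A^{-1/3}$.
- **(R2)** The means of the open alternatives with $\theta_j\ge\mu^*-1$ are pairwise at least $1/\Lambda$ apart.
- **(R3)** If a cell $A$ has at least $k$ open children, some open $j$ has $P_j\le\Lambda m_A/k$.

Lemma 11 shows that, for each $\epsilon>0$, a run fails to be $K^\epsilon$-regular with probability at most $CK^{-\gamma}$ for some $C,\gamma>0$. We prove a deterministic statement about regular runs.

*Claim. There are $\epsilon>0$ and $K_0$, depending only on $G$, such that if $K\ge K_0$, $\omega\ge K^2$ and $F_N\le K^\epsilon$, then no $K^\epsilon$-regular run has $K_N\ge K$.*

The theorem follows by applying the claim and Lemma 11 to $K'=\lfloor\min(K,\omega)^{1/2}\rfloor$. If $K'<K_0$ or $F_N>(K')^\epsilon$, the asserted bound exceeds one once $C$ is large and $\gamma\le\epsilon/2$.

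Suppose the claim is false. Then there is a sequence of counterexamples with $K\to\infty$ and $\Lambda=K^{o(1)}$. All objects below are indexed by this sequence. We write

- $U\preceq V$ if, for every $\eta>0$, eventually $|U|\le K^\eta V$;
- $U\prec V$ if, for some $\eta>0$, eventually $|U|\le K^{-\eta}V$;
- $U\approx V$ if $U-V\prec1$.

For nonnegative $U$, either $U\preceq1$, or $1\prec U$ along a subsequence. We pass to subsequences finitely many times without comment.

By (R1), $|\mu_A|\le2\Lambda$, so $u_y\le4\Lambda$ and $\tau_A\ge(1+16\Lambda^2)^{-1}$. Using also Lemma 7(a), we have uniformly over open cells and open alternatives

$$m_A\preceq\beta_A,\qquad t_A\preceq\frac1{m_A},\qquad \pi_{Aj}\preceq\frac{m_j}{m_A}\preceq\pi_{Aj},\qquad \hat\mu_j-\theta_j\preceq m_j^{-1/3}. \tag{10}$$

Call an open alternative $i$ *top* if $\theta_i\approx\mu^*$. By (R2), at most one is top at a given time. Say that $i\in D$ *dominates* the cell $D$ if $1\prec m_i$ and $m_D-m_i\prec m_i$. Steps 1–3 apply at any time covered by regularity.

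*Step 1. If $1\prec m_D$ and $\mu_D\approx\mu^*$, then a top alternative exists and dominates $D$.*

By (4) and (R1), $\sum_j\pi_{Dj}(\theta_j-\mu^*)\approx0$. By (R1) and (R2), at most $2\Lambda^2+1$ terms of this sum are positive. Since $\mu^*\ge\hat\mu_j$, (10) shows that each positive term is $\preceq m_j^{2/3}/m_D\le m_D^{-1/3}$. Hence

$$\sum_j\pi_{Dj}\,|\theta_j-\mu^*|\prec1.$$

The alternatives with $|\theta_j-\mu^*|\ge1/(2\Lambda)$ therefore have total share $\prec1$. By (R2), the remaining share belongs to a single alternative $i$. The display shows that $i$ is top, and (10) shows that it dominates $D$.

*Step 2. If $1\prec P_y$ and $u_y\prec1$, then a top alternative $i$ exists and $P_y\preceq m_i$. Every cell $D\ni y$ either is dominated by $i$ or has $p_{yD}\preceq1$.*

Suppose $1\prec p_{yD}$. Then (3) gives $1\prec m_D$ and $\delta_{yD}\prec1$. By Lemma 7(a), $\mu_D\approx\mu_{B(y)}\approx\hat\mu_y\approx\mu^*$. So Step 1 applies, and $p_{yD}\le m_D\preceq m_i$. At least one of the $G+1$ cells containing $y$ is of this kind.

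*Step 3. If $i$ dominates $D$, then $\mu_D\approx\theta_i$ and $m_it_D\approx1$.*

This is immediate at level zero. Otherwise, fewer than $K$ of the at least $K^2$ alternatives in $D$ are open. At the present time and all earlier times, (2) then gives

$$|\tau_D^{-1}-1-\mu_D^2|\le16\Lambda^2/K.$$

Using the present counts, let $m'=\sqrt{m_i(m_D-m_i+1)}$, so that $m_D-m_i+1\prec m'\prec m_i$. From the time $D$ has received $m'$ measurements until the present, (4), (10) and (R1) give $\mu_D\approx\theta_i$ uniformly. Hence $\tau_D(1+\theta_i^2)\approx1$ uniformly over those times. Summing the increments of $\beta_D$ gives $\beta_D(1+\theta_i^2)/m_i\approx1$, and so $m_it_D\approx1$.

*Step 4. At some time $n$, a top alternative dominates a cell above level zero.*

Since $K$ alternatives are opened, some cell $A$ has at least $k+1$ children that meet the first $K$ of them. Let $n$ be the time at which HKG chooses the alternative $x$ that opens the $(k+1)$th child. Then $B(x)=A$ and $1\prec k\le m_A$. By (R3), some open $j$ has $P_j\prec m_A$.

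Every open cell containing $x$ contains $A$, and so has step size $\preceq1/m_A$. If $y$ shares a closed cell with $x$, then $B(y)=A$. In that case $P_y\ge(\beta_A^{-1}+\underline\delta_n^2)^{-1}\succeq m_A$, because $\underline\delta_n^2\le\Lambda/n\le\Lambda/m_A$. The shared closed cells add at most $G/P_y$ to $b_y(x)$. Thus $b_y(x)\preceq1/m_A$ for all $y$.

Apply Proposition 1 with $T'=\{j,x\}$. It gives $d\preceq1/m_A$, $P_T\succeq1/d\succeq m_A$, and $u_T\preceq d(1+P_j)\prec1$. Choose $y\in T$ with $b_y(x)\ge d$, so that $P_yb_y(x)\succeq1$.

If $B(y)=A$, take $D=A$. Otherwise $y$ shares only open cells with $x$, and Lemma 7(b) gives

$$1\preceq P_yb_y(x)\le\sum_{D\ni x,y}\frac1{1+\beta_D\delta_{yD}^2}.$$

Then some $D\supseteq A$ containing $y$ has $\beta_D\delta_{yD}^2\preceq1$, and hence $\delta_{yD}\prec1$.

In both cases $\mu_D\approx\mu_{B(y)}\approx\hat\mu_y\approx\mu^*$. By Step 1, a top alternative $i$ dominates $D$.

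*Step 5. HKG could not have made its last measurement of $i$.*

Let $n'<n$ be the last time before $n$ at which $i$ was chosen. Quantities now refer to time $n'$ unless marked otherwise. Put $m=m_i=m_i(n)-1$.

The level-one cell $A_1$ containing $i$ lies in $D$, so $i$ dominates it at time $n'$. This cell contains a closed alternative $z$. As in Step 4, $P_z\succeq m$. Lemma 7(a) and Step 3 give

$$\hat\mu_z\approx\mu_{A_1}\approx\theta_i\approx\hat\mu_i. \tag{11}$$

Apply Proposition 1 to the choice of $i$, obtaining a new $T$ and $d$. All cells containing $i$ have step size $\preceq1/m$, so $d\preceq1/m$ and $P_T\succeq m$. The set $T$ contains a leader, so Step 2 provides an alternative $i'$ that is top at time $n'$ and has $1\prec m_{i'}$. Now

$$\theta_i\approx\mu^*(n)\ge\hat\mu_{i'}(n)\approx\theta_{i'}\approx\mu^*(n')\ge\hat\mu_i(n')\approx\theta_i.$$

Hence $i$ is also top at time $n'$. By (11), $u_i\prec1$ and $u_z\prec1$, and Step 2 gives $P_i\preceq m$. Inequality (7) with $T'=\{i,z\}$ now yields $u_T\prec1$.

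Step 2 therefore applies to every $y\in T$. It gives $P_y\preceq m$. It also shows that the cells not dominated by $i$ have $q_{yD}(i)\le p_{yD}+1\preceq1$, so their weights $q_{yD}(i)/Q_y(i)$ total $\preceq1/m$. The remaining cells contain $i$ and satisfy $mt_D\approx1$ by Step 3.

Thus $m\,b_y(i)\approx1$ for every $y\in T$. It follows that $d\prec1/m$ and $dP_T(1+u_i)\prec1$, contradicting (6). ■

**Corollary 3** *Fix $G$ and the prior (1), and consider $\omega$-ary hierarchies, so that $M=\omega^G$. There are $C,\gamma>0$, independent of $\omega$ and of the schedule, such that*

$$\mathbb P(K_N\ge K)\le C(1+F_N)K^{-\gamma}\quad(N\le\infty),$$

$$\mathbb E\,|\theta_{\hat x^N}-\zeta|\le C\sqrt{\log(2+F_N)}\quad(N<\infty).$$

*Fix a schedule with $F_\infty<\infty$, such as the zero floor, and let $\omega\to\infty$. Then the probability that the best alternative is ever measured tends to zero. Uniformly in $N$, the probability of correct selection tends to zero and the expected opportunity cost $\mathbb E[\max_x\theta_x-\theta_{\hat x^N}]$ is at least $(1-o(1))\,\sigma_0\sqrt{2\log M}$.*

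**Proof** The first bound follows from Theorem 2, since $\min(K,\omega)\ge K^{1/G}$ for $K\le M$.

Let $\Xi_K$ be the largest absolute effect among the cells containing the first $K$ alternatives to be opened, or all opened alternatives if there are fewer. At each level, the effects listed in order of opening form an initial segment of an iid normal sequence. Hence $\mathbb E\,\Xi_K^2\le C\log(2K)$. With $J=\lceil(2+F_N)^{1/\gamma}\rceil$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\Xi_{K_N}\le\mathbb E\,\Xi_{J}+\sum_{r\ge0}\big(\mathbb E\,\Xi_{2^{r+1}J}^2\big)^{1/2}\,\mathbb P(K_N\ge2^rJ)^{1/2}\le C\sqrt{\log(2+F_N)}.$$

Open cells contribute at most $(G+1)\Xi_{K_N}$ to $|\theta_{\hat x^N}-\zeta|$. The effects of closed cells keep their prior law given the data, so they contribute at most $\sum_g\sigma_g$ in expectation. This proves the second bound.

The alternative with the largest level-zero effect has mean $(1+o(1))\sigma_0\sqrt{2\log M}$, both in probability and in expectation. The remaining statements follow from the bounds on $\mathbb E\,\Xi_{K_\infty}$ and $\mathbb E|\theta_{\hat x^N}-\zeta|$ and Markov's inequality. ■

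The converse holds for every hierarchy.

**Theorem 4** *Fix a hierarchy and distinct means $\theta_x$, and let $\underline\delta_n>0$ be nonincreasing. There is an almost surely finite $R$, with a tail bound that does not depend on the schedule, such that*

$$\min_x m_x(n)\ge\frac n{MR}-\underline\delta_n^{-2}\qquad\text{for all }n.$$

**Proof** Let $\Lambda\ge1$ be the smallest number that bounds all $|\theta_x|$, all $|\theta_x-\theta_y|^{-1}$ with $x\ne y$, and $|\varepsilon_A|\beta_A^{1/3}$ for all open cells at all times. By Lemma 10, $\Lambda$ is finite, with a tail bound that is free of the schedule. Write $C_\Lambda$ for constants that depend only on $G$ and $\Lambda$ and increase with $\Lambda$.

Fix $n$ and put $U=\min_xm_x(n)+\underline\delta_n^{-2}\ge1$. Let $i$ be a most measured alternative, and suppose that $m=m_i(n)-1\ge R'U$ for some $R'\geq1$.

Consider the last time before $n$ at which $i$ was chosen. The floor was then at least $\underline\delta_n$, so $P_y\le m_y+GU$ for every $y$. In particular, some $j$ had $P_j\le(G+1)U$. Also $b_y(i)\le C_\Lambda/m$ for every $y$. Proposition 1, with a pair $T'$ containing $j$, gives

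$$P_T\ge m/C_\Lambda,\qquad u_T\le C_\Lambda/R'.$$

If $R'$ is large in terms of $G$ and $\Lambda$, every $y\in T$ has $m_y\ge P_T-GU\ge R'/C_\Lambda$. Lemma 7(a) then gives $|\hat\mu_y-\theta_y|\le C_\Lambda(R')^{-1/3}$. Two distinct members of $T$ therefore have true means within $C_\Lambda(R')^{-1/3}$ of each other. For large $R'$ this contradicts the definition of $\Lambda$.

Hence $n/M\le m_i(n)\le(R'+1)U$, and we take $R=R'+1$. ■

**Corollary 5** *A nonincreasing floor schedule makes HKG consistent for every hierarchy and every vector of distinct means if and only if*

$$\sup_n\,n\underline\delta_n^2=\infty.$$

**Proof** If the supremum is infinite, all floors are positive, and the bound in Theorem 4 tends to infinity along a subsequence. Every alternative is then measured infinitely often. Lemma 7(a) and the strong law give $\hat\mu_y\to\theta_y$ for all $y$.

If the supremum is finite, Corollary 3 gives a hierarchy on which the probability of correct selection under the prior is at most $1/2$ for every $N$. The means are almost surely distinct, so by Fatou's lemma consistency fails for some vector of distinct means. ■

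For a fixed and sufficiently wide tree under the prior (1), Theorems 2 and 4 also show that a small constant floor takes on the order of $\underline\delta^{-2}$ measurements, with high probability, to visit every alternative.

## 6. Trapping Sets

Theorem 2 concerns wide trees. We now take an arbitrary hierarchy, set the floor to zero, and ask which subsets can hold the policy once it is there.

Fix $\theta$ and a proper subset $S$ of at least two alternatives with distinct means. Let $i$ be the best member of $S$. Put $\Delta_j=\theta_i-\theta_j$ for $j\in S\setminus\{i\}$, and let $\Delta_i$ be the smallest of these gaps.

We say that a run *settles on $S$* if $S$ is the set of alternatives ever measured and $m_j\Delta_j/(m_{j'}\Delta_{j'})\to1$ for all $j,j'\in S$. These are the proportions that the independent knowledge gradient would use on $S$ (Ryzhov, 2016).

For a cell $A$ that meets $S$, let $g_A$ be its level and define

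$$\kappa_A=|(A\cap S)\setminus\{i\}|,\qquad \bar\theta_A=\frac{\sum_{j\in A\cap S}\theta_j/\Delta_j}{\sum_{j\in A\cap S}1/\Delta_j},\qquad v_A=1+\frac1{|A|}\sum_{y\in A}\big(\theta_y\mathbf 1_{\{y\in S\}}-\bar\theta_A\big)^2.$$

Call $A$ a *boundary cell* if it meets $S$ and has a child that does not. A *pilot* is a finite prescribed list of measurements, processed by the updates of Section 3.2 before HKG takes over.

**Theorem 6** *Let the floor be zero. Assume $\bar\theta_A\ne\theta_j$ whenever $A$ is above level zero and $j\in A\cap S$.*

*(a) Suppose every boundary cell satisfies*

$$\kappa_A>1+g_Av_A. \tag{12}$$

*Then for each $\alpha>0$ there is a pilot after which HKG settles on $S$ with probability at least $1-\alpha$.*

*(b) Suppose some boundary cell $A$ has $\kappa_A<1+g_Av_A$, and $\bar\theta_D\ne\bar\theta_A$ for all its proper ancestors $D$. Then, after any pilot, HKG settles on $S$ with probability zero.*

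**Proof** The assumption forces $\kappa_A\ge1$ for every cell above level zero that meets $S$. Let $L=\min_{j\in S}m_j\Delta_j$.

Consider runs that stay in $S$, satisfy $m_j\Delta_j/L\to1$, and obey $|\varepsilon_A|\le\Lambda\beta_A^{-1/3}$ for all open cells. Then $L$ is of order $n$, and Lemma 12 gives

$$\mu_A\to\bar\theta_A,\qquad \tau_A\to1/v_A,\qquad\beta_A\sim m_A/v_A,\qquad t_A\sim1/m_A. \tag{13}$$

The estimates below use only the history up to time $n$. They are uniform given $\Lambda$ and a rate of convergence of the proportions.

Every $P_y$ is of order $n$. By Lemma 7, $a_j(x)=\theta_j+O(n^{-1/3})$ for $j\in S$, and $a_y(x)\to\bar\theta_{B(y)}<\theta_i$ for $y\notin S$. So $a_i(x)-a_y(x)$ is eventually bounded away from zero for $y\ne i$. Define

$$I_{xy}=\frac{a_i(x)-a_y(x)}{s_x|b_i(x)-b_y(x)|},\qquad I_x=\min_{y\ne i}I_{xy},$$

where a zero denominator gives $\infty$. Note that $s_x=1+O(1/n)$.

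By (17) and (18) in Appendix A, $\nu_x=O(e^{-I_x^2/2})$. They also show that $\nu_{x'}$ is at least a constant times $n^{-1}e^{-(I_{x'}+2)^2/2}$ when $I_{x'}=O(n)$. The alternative $x$ chosen by HKG therefore satisfies

$$I_x\le I_{x'}+O(\sqrt{\log n})\quad\text{whenever }I_{x'}=O(n). \tag{14}$$

*Competitors in $S$.* For $j\in S$, the assumption gives $p_{jA}=O(1)$ above level zero. Hence $b_j(j)=1/m_j+O(n^{-2})$, and $b_j(x)=O(n^{-2})$ for $x\ne j$. Consequently

$$\min_{y\in S\setminus\{i\}}I_{xy}=m_x\Delta_x\big(1+O(n^{-1/3})\big)\quad\text{for }x\in S. \tag{15}$$

For $x\notin S$, this minimum is at least of order $n^2$.

*Competitors outside $S$.* Let $y\notin S$ and $A=B(y)$, which is a boundary cell. Since $m_A\sim L\sum_{j\in A\cap S}\Delta_j^{-1}$, (13) gives

$$a_i(x)-a_y(x)\sim\frac{\kappa_AL}{m_A},\qquad b_y(x)\le\frac{g_A\mathbf 1_{\{x\notin S\}}}{\beta_A}+\max_{D\supseteq A}t_D=\frac{1+g_Av_A\mathbf 1_{\{x\notin S\}}+o(1)}{m_A}.$$

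Unless $x=i$ and $b_y(i)<b_i(i)$, it follows that

$$I_{xy}\ge\Big(\frac{\kappa_A}{1+g_Av_A\mathbf 1_{\{x\notin S\}}}-o(1)\Big)L. \tag{16}$$

For the excepted case, let $\bar\Delta_D$ be the harmonic mean of the $\Delta_j$ over $D\cap S$. For each $D\supseteq A$ we have $\theta_i-\bar\theta_D+\mathbf 1_{\{i\in D\}}Lt_D\to\bar\Delta_D$. Also $Lb_i(i)\to\Delta_i$. Averaging over $D$ gives

$$a_i(i)-a_y(i)-L\big(b_i(i)-b_y(i)\big)=\sum_{D\supseteq A}\frac{q_{yD}(i)}{Q_y(i)}(\bar\Delta_D-\Delta_i)+o(1).$$

We have $\bar\Delta_D\ge\Delta_i$, strictly if $\kappa_D\ge2$. Thus $I_{iy}\ge(1-o(1))L$ in all cases. Under (12), $I_{iy}\ge(1+\rho)L$ eventually, for a constant $\rho>0$.

*Part (a).* Call a choice $x$ at time $n$ *balanced* if $x\in S$ and $m_x\Delta_x\le(1+(n+1)^{-1/4})L$. If all choices before time $n$ are balanced, looking at the last choice of each $j$ shows that $m_j\Delta_j=L+O(n^{3/4})$. The estimates above then apply uniformly.

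Under (12), after decreasing $\rho$, we have $I_{xy}\ge(1+\rho)L$ for all $x$, all $y\notin S$ and large $n$. By (14) and (15), HKG chooses an $x\in S$ with $m_x\Delta_x\le(1+O(n^{-1/3}))L$. This choice is balanced once $n\ge n_0(\Lambda)$.

By Lemma 10, choose $\Lambda$ so that the noise bound holds forever with probability at least $1-\alpha$, under any policy. Let the pilot measure a minimizer of $m_j\Delta_j$ over $S$ for $n_0(\Lambda)$ steps. On that event, induction shows that every choice is balanced, so the run settles on $S$.

*Part (b).* Almost every run obeys the noise bound for some $\Lambda$. If it settles on $S$, the estimates above give $I_x\ge(1-o(1))L$ for all $x\in S$.

Take $x'\notin S$ with base $A$. The proper ancestors of $A$ have $p_{x'D}=O(1)$, so

$$b_{x'}(x')=\frac{g_A+\tau_A+o(1)}{\beta_A+O(1)}\sim\frac{1+g_Av_A}{m_A}.$$

Hence $\limsup I_{x'}/L\le\kappa_A/(1+g_Av_A)<1$. By (14), HKG cannot keep choosing from $S$, a contradiction. ■

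Condition (12) does not involve the means outside $S$, so the missed alternatives can be arbitrarily good.

As an example, take a binary tree of depth $G$ with independent uniform means on $[0,1]$, and let $S$ be a cell other than $\mathcal X$ with at least $2G+2$ members. Every boundary cell has $v_A<2$ and $\kappa_A\ge2G+1$, so (12) holds.

The assumption of the theorem holds almost surely in this example. Every cell above level zero that meets $S$ contains two of its members, so $\bar\theta_A<\theta_i$. For $j\ne i$, the equality $\bar\theta_A=\theta_j$ reads $\sum_{j'\in A\cap S}\Delta_j/\Delta_{j'}=\kappa_A$, which is a nontrivial rational equation for each ordering of the means.

The case $G=7$ is the independent-truth test problem of Mes et al. (2011) with unit noise. There, each of the eight cells of 16 alternatives is almost surely a trap.

## 7. Conclusions

The bias floor in HKG acts as an exploration parameter. On regular trees of fixed depth, a floor of order $N^{-1/2}$ or less leaves the policy with a bounded number of measured alternatives and a bounded expected gain. Any nonincreasing schedule with $n\underline\delta_n^2$ unbounded restores consistency for distinct means, so the floor may still tend to zero.

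The analysis assumes nested aggregation and a common noise variance. The constants in Theorem 2 come from an argument by contradiction, so it does not say how wide a tree must be before the bound is informative. Theorem 6 is explicit, but its pilot depends on the means, and part (b) excludes only runs with the stated proportions. We have not determined whether a zero floor is inconsistent on binary trees when no pilot is used.

## Appendix A.

This appendix proves the deterministic lemmas behind Proposition 1. They hold at every time $n\ge1$.

**Lemma 7** *There are $c_1,C_1>0$, depending only on $G$, such that for all $x$ and $y$:*

*(a) $|\hat\mu_y-\mu_{B(y)}|\le\sqrt{G/P_y}$.*

*(b) $0\le q_{yA}(x)-p_{yA}\le1$ and $1-b_y(x)\ge c_1$. If $A\ni x,y$, then $q_{yA}(x)t_A\le(1+\beta_A\delta_{yA}^2)^{-1}$.*

*(c) $a_y(x)=(1-b_y(x))\hat\mu_y+b_y(x)\hat\mu_x+e_y(x)$, with $|e_y(x)|\le C_1/P_y$.*

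*(d) If $x\ne y$, then $b_y(y)-b_y(x)\ge c/P_y$.*

**Proof** (a) At most $G$ open cells other than the base contain $y$, and each has $p_{yA}(\mu_A-\mu_{B(y)})^2\le1$. Apply the Cauchy–Schwarz inequality to (3).

(b) The map $\beta\mapsto\beta/(1+\beta\delta^2)$ is increasing and 1-Lipschitz, and $\tau_A\le1$. This gives the first statement. The last follows from $q_{yA}(x)t_A=\tau_A/(1+(\beta_A+\tau_A)\delta_{yA}^2)$.

Put $r_A(x)=q_{yA}(x)(1-t_A\mathbf 1_{\{x\in A\}})$. This is zero for closed cells and lies in $[p_{yA}/2,\,p_{yA}]$ for open ones. Hence

$$1-b_y(x)=\frac{\sum_{A\ni y}r_A(x)}{Q_y(x)}\ge\frac{P_y}{2(P_y+G+1)}\ge\frac1{4G+6}.$$

(c) Since $\sum_Ap_{yA}(\mu_A-\hat\mu_y)=0$,

$$e_y(x)=\frac1{Q_y(x)}\sum_{A\ni y}\big(r_A(x)-p_{yA}\big)(\mu_A-\hat\mu_y).$$

Only open cells containing $x$ contribute. For these, $|r_A(x)-p_{yA}|\le q_{yA}(x)t_A\le(1+\delta_{yA}^2)^{-1}$. By (a), $|\mu_A-\hat\mu_y|\le\delta_{yA}+\sqrt{2G}$. Each term of the sum is thus at most $1/2+\sqrt{2G}$ in absolute value.

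(d) We have $r_A(y)\le r_A(x)$ for every $A\ni y$. The singleton $\{y\}$ gives $Q_y(y)\ge Q_y(x)+1$. Therefore

$$b_y(y)-b_y(x)\ge\frac{1-b_y(x)}{Q_y(x)+1}\ge\frac c{P_y}.\qquad ■$$

Let $h(d,\Delta)=\mathbb E(dZ-\Delta)^+$ for $d,\Delta\ge0$. It is nondecreasing in $d$ and nonincreasing in $\Delta$. For $d>0$, with $\varphi$ the standard normal density,

$$c\,d\,e^{-\Delta^2/d^2}\le d\,\varphi(\Delta/d+2)\le h(d,\Delta)\le d\,\varphi(\Delta/d). \tag{17}$$

Part (a) of the next lemma is the argument of Lemma 9 in Mes et al. (2011). Part (b) is an upper bound that does not depend on the number of lines.

**Lemma 8** *Consider finitely many lines $a_w+b_wZ$. Let $z$ maximize $a_z$, and put $\nu=\mathbb E\max_w(a_w+b_wZ)-a_z$, $d_w=|b_w-b_z|$ and $\Delta_w=a_z-a_w$.*

*(a) For any $y,y'$, we have $\nu\ge h\big(|b_y-b_{y'}|/2,\ \max(\Delta_y,\Delta_{y'})\big)$.*

*(b) If $\nu>0$, some $y$ has $d_y>0$ and $\nu\le2d_y\exp(-\Delta_y^2/4d_y^2)$.*

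**Proof** Subtracting the line $z$ gives $\nu=\mathbb E\max_w((b_w-b_z)Z-\Delta_w)^+$. Hence

$$\max_wh(d_w,\Delta_w)\le\nu\le\sum_wh(d_w,\Delta_w). \tag{18}$$

Part (a) follows because $\max(d_y,d_{y'})\ge|b_y-b_{y'}|/2$.

For (b), let $V$ be the largest value of $d_w\exp(-\Delta_w^2/4d_w^2)$ over $d_w>0$. Whenever $d_w|Z|>\Delta_w$, we have $d_w\le Ve^{Z^2/4}$. Thus $\nu\le V\,\mathbb E[|Z|e^{Z^2/4}]=4V/\sqrt{2\pi}\le2V$. ■

**Lemma 9** *For every set $T$ of at least two alternatives,*

$$\max_x\nu_x\ge\frac c{P_T}\exp\big(-CP_T^2u_T^2\big).$$

**Proof** Let $J=\max(P_Tu_T,C_1/c_1)$. Among the pairs $T'$ with $P_{T'}u_{T'}\le J$, choose one, $\{y,z\}$, with the smallest $P_{T'}$. Write $P=P_{T'}$ and $u=u_{T'}$. A pair in $T$ containing its least precise member qualifies, so $P\le P_T$.

By Lemma 7(d),

$$[b_y(y)-b_z(y)]+[b_z(z)-b_y(z)]\ge c/P.$$

So some $x\in\{y,z\}$ has $|b_y(x)-b_z(x)|\ge c/(2P)$. For this $x$, Lemma 7(c) shows that $a_y(x)$ and $a_z(x)$ are at least $\mu^*-u-C_1/P$.

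We claim that $a_w(x)\le\mu^*+C_1/P$ for every $w$. Otherwise Lemma 7 gives

$$C_1/P_w\ge e_w(x)>C_1/P+c_1u_w.$$

Then $P_w<P$ and $P_wu_w\le C_1/c_1$. The pair $\{w,y\}$ would qualify and have smaller precision, a contradiction.

Lemma 8(a) now gives $\nu_x\ge h(c/(4P),\,u+2C_1/P)$. The result follows from (17), $Pu\le J$ and $P\le P_T$. ■

## Appendix B.

The probability estimates in this appendix hold for any policy based on the observed history.

**Lemma 10** *Condition on $\theta$ and on the history up to and including the choice that opens a cell $A$. For $\Lambda\ge1$, the probability that $|\varepsilon_A|>\Lambda\beta_A^{-1/3}$ at some later time is at most $Ce^{-\Lambda^2/4}$, where $C$ is an absolute constant.*

**Proof** The process $\beta_A\varepsilon_A$ is a sum of noise terms with predictable weights $\tau_A$, and $\tau_A^2\le\tau_A$. So $\exp(\rho\beta_A\varepsilon_A-\rho^2\beta_A/2)$ is a supermartingale for each real $\rho$.

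Take $\rho=\pm\Lambda2^{2r/3}/2^{r+1}$. By the maximal inequality, a violation with $2^r\le\beta_A<2^{r+1}$ has probability at most $2\exp(-\Lambda^22^{r/3}/4)$. Sum over $r\ge0$. ■

**Lemma 11** *For each $\epsilon>0$ there are $C,\gamma>0$, depending only on $\epsilon$, $G$ and the prior (1), such that a run fails to be $K^\epsilon$-regular with probability at most $CK^{-\gamma}$.*

**Proof** We may take $K$ large. Put $H=\sqrt{\log K}$. Only the at most $(G+1)K$ cells containing the first $K$ opened alternatives matter. When a cell is chosen for opening, its effect is independent of everything revealed so far.

*Condition (R1).* Outside an event of probability $C/K$, all these effects are $O(H)$. In particular, every sum of $\zeta$ and at most $G+1$ of them is bounded by $C_0H$ in absolute value. This, Lemma 10 and a union bound give (R1) with the required probability.

*Condition (R2).* Let $\vartheta_1,\vartheta_2,\dots$ be the true means in order of opening, and let $\vartheta_r^*$ be their running maximum. If we reveal the effects above level zero first, then $\vartheta_r$ is conditionally $\mathcal N(\zeta_r,\sigma_0^2)$ for a known $\zeta_r$. Stop before any step at which $|\zeta_r|$ or $|\vartheta_{r-1}^*|$ exceeds $C_0H$. This happens within $K$ steps with probability at most $C/K$.

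Let $W=\eta H$, where $\eta\in(0,1)$ is chosen below. Call $r$ a *contender* if $\vartheta_r\ge\vartheta^*_{r-1}-W$, and a *record* if $\lfloor\vartheta_r^*\rfloor>\lfloor\vartheta_{r-1}^*\rfloor$. The index $1$ counts as both. There are $O(H)$ records before stopping.

The standard normal hazard rate at $v$ is at most $1+|v|$. So on $[\vartheta_{r-1}^*-W,\ \vartheta_{r-1}^*+1]$ the conditional hazard rate of $\vartheta_r$ is at most $C_2H$, with $C_2$ independent of $\eta$. We use this twice.

First, a contender exceeds $\vartheta_{r-1}^*+1$, and is then a record, with conditional probability at least $e^{-C_2H(W+1)}$. The expected number of contenders is therefore at most $CHe^{C_2H(W+1)}$. This is at most $K^{\epsilon/8}$ for small $\eta$ and large $K$. By Markov's inequality, there are at most $K^{\epsilon/4}$ contenders, except with probability $K^{-\epsilon/8}$.

Second, given that $r$ is a contender, the density of $\vartheta_r$ on that interval is at most $C_2H$. So the probability that two of the first $K^{\epsilon/4}$ contenders have means within $K^{-\epsilon}$ is at most $2C_2HK^{-\epsilon/2}$.

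It remains to show that (R2) concerns only contenders. By Lemma 10, except with probability $CHe^{-W^2/16}=CHK^{-\eta^2/16}$, the sample mean of every record stays within $W/2$ of its true mean. When $r$ alternatives are open, the latest record has true mean above $\vartheta_r^*-1$. Lemma 7(a) then gives

$$\mu^*\ge\vartheta_r^*-1-W/2-\sqrt{2G}\ge\vartheta_r^*-W+1.$$

Hence every open $j$ with $\theta_j\ge\mu^*-1$ is a contender.

*Condition (R3).* Attach an infinite noise sequence to each alternative, and reveal it when the alternative is opened. For a cell $A$ above level zero, put $\zeta_A=\zeta+\sum_{D\supseteq A}\xi_D$. Say that a child of $A$ has *type* $l\in\{0,\dots,G\}$ if all running sample means of the first alternative measured in it lie within distance $1$ of $\zeta_A+4l$. A child may have no type.

The type depends only on effects below $A$ and on a noise sequence, all unrevealed when the child is chosen. So the types of successive children are iid. By the strong law and the full support of the noise, all running noise averages lie in $[-1/2,1/2]$ with positive probability. As $\sigma_0>0$, each type has probability at least some $\rho>0$ that depends only on $G$ and the prior.

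By the Chernoff bound, except with probability $CKe^{-\rho k/8}$, every relevant cell with $k$ open children has at least $\rho k/2$ children of each type.

Take such a cell $A$ at any time. There are at most $G$ cells $D\supseteq A$. One of the $G+1$ disjoint intervals $(\zeta_A+4l-2,\ \zeta_A+4l+2)$ therefore contains none of their estimates $\mu_D$. Some child $A'$ of that type has $m_{A'}\le2m_A/(\rho k)$.

Let $j$ be the first alternative measured in $A'$. For $D\supseteq A$ we have $\delta_{jD}\ge1$, so $p_{jD}\le1$. Every other cell containing $j$ has $p_{jD}\le m_{A'}$. Thus

$$P_j\le2Gm_{A'}\le\frac{4Gm_A}{\rho k},$$

which gives (R3) for large $K$. ■

## Appendix C.

**Lemma 12** *In the setting of Section 6, suppose that only $S$ is measured, that $m_j\Delta_j/L\to1$ for all $j\in S$, and that $|\varepsilon_A|\le\Lambda\beta_A^{-1/3}$ for all open cells at all times. Then (13) holds for every cell that meets $S$. The convergence is uniform given $\Lambda$ and a rate of convergence of the proportions.*

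**Proof** All estimates are bounded by (4). So $\tau_A$ is bounded away from zero, and $\beta_A$ is of order $n$.

Fix $\eta>0$. During the block of times $[n,(1+\eta)n]$, the shares $\pi_{Aj}$ change by $O(\eta)$. By (4) and (2), $\mu_A$ and $\tau_A$ then change by $O(\eta)+o(1)$. The numbers of measurements of the members of $S$ in this block are proportional to $1/\Delta_j$, up to a factor $1+o(1)$. The amounts that the members of $A\cap S$ add to $\beta_A$ are therefore in the same proportions, up to a factor $1+O(\eta)+o(1)$.

Sum over consecutive blocks, let $n\to\infty$, and then let $\eta\to0$. This shows that $\pi_{Aj}$ converges to the weight of $j$ in $\bar\theta_A$. Hence $\mu_A\to\bar\theta_A$, and $\tau_A\to1/v_A$ by (2). Summing the increments of $\beta_A$ gives $\beta_A\sim m_A/v_A$, and so $t_A\sim1/m_A$. For the given problem, each error term depends only on $\Lambda$ and the assumed rate. ■
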